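# Strong Consistency and Almost Sure Regret of Adaptive Control for Unknown Markov Jump Linear Systems with Hidden Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic control of a Markov jump linear system (MJS) whose mode is never observed. The number of modes, the system matrices, the noise covariances and the transition matrix are unknown, and no stabilizing controller is given. We assume Gaussian noise, positive transition probabilities and a generic distinguishability condition. We construct one controller that, on every stabilizable system of this kind, identifies the model and almost surely attains the average cost of the optimal dual controller for that model. Its regret is almost surely $\tilde O(T^{2/q})$, where $q\in(2,4]$ is any stable moment of an explicit Riccati closed loop. Such a $q$ always exists, and the controller need not know it. When the fourth moment is stable the regret is $\tilde O(\sqrt T)$, which we show is optimal up to logarithmic factors on each such system.

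## I. Introduction

Markov jump linear systems describe plants subject to abrupt changes, such as actuator faults and packet losses [2]. In applications the model is seldom known, and the jumps are often not announced. One would like to know whether a controller that sees only the continuous state can still learn to act optimally.

Sayedana, Afshari, Caines and Mahajan [1] study strong consistency of switched least squares for autonomous MJS that have observed modes and are stable in the average sense. They view this as a step toward almost sure regret bounds, and they list controlled systems and unobserved jump times among the open directions. Earlier work in these directions falls into three groups.

(i) *Unknown model, observed modes.* Sattar et al. [3] prove $\tilde O(\sqrt T)$ regret with high probability, starting from a stabilizing controller. An almost sure $\tilde O(\sqrt T)$ bound, relative to a subset of the sample space, is given in [4]. In this setting the optimal controller is linear in each mode.

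(ii) *Known model, hidden modes.* Caines and Chen [5] and Caines and Zhang [6] study controllers based on nonlinear filtering. Xue and Guo [7] characterize stabilizability by coupled Riccati equations, and Guo [8] recently gave a continuous-time characterization under a weaker distinguishability condition. These works take the candidate modes as known. Even then the optimal controller has no known closed form in general, because the input must both regulate the state and reveal the mode. This is a dual control problem [9].

(iii) *Unknown model, hidden state, no stabilization problem.* Maximum likelihood estimation of ergodic autoregressions with a hidden regime is analyzed in [10]. For finite average-reward partially observed Markov decision processes, $\tilde O(T^{2/3})$ regret is proved in [11], and $\tilde O(\sqrt T)$ in [12] when the observation model is known. Episodic problems are treated in [13]. These regret bounds use bounded rewards.

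We know of no earlier result that gives even $o(T)$ regret against the optimal controller when the model of an MJS is unknown and its mode is hidden.

### A. Contributions

- We give a controller that depends only on the dimensions and the cost matrices. It stabilizes the system, and its estimates of the model and of the number of modes are strongly consistent.
- We prove data-dependent and data-independent almost sure regret bounds. The benchmark is the best of all causal controllers that know the model.
- We prove that every controller has regret of order more than $\sqrt T$ infinitely often, on every system in our class. We also show that the exponent $2/q$ cannot be improved in general.
- The main obstacle is that the optimal dual controller may be discontinuous, so Riccati perturbation bounds do not apply to it. We show that it nevertheless inherits the stable moments of a linear controller that sees the mode with a delay of one step, even under a small model error (Lemma 3).

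We use several known ideas: optimistic model selection [14], [15], counting switches by determinants [15], likelihood and Hellinger confidence sets [13], [16], search through a dense family of controllers [17], mode detection by comparing residuals [7], concavity bounds on relative value functions [18], first-order identifiability of mixtures [19], and forgetting of the filter [10].

### B. Organization

Sec. II states the problem, the controller and the theorems, which are proved in Sec. III. Sec. IV discusses the stability conditions, Sec. V gives an example, and Sec. VI concludes.

### C. Notation

We write $\|x\|_M^2=x^\top Mx$ and $\|Z\|_r=(\mathbb E\|Z\|^r)^{1/r}$ for a random $Z$. The symbol $\tilde O$ hides powers of $\log T$. Constants in almost sure bounds may be random. The letter $C$ denotes deterministic constants that may depend on the true system and change from line to line.

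The Hellinger distance $H(f,g)=\|\sqrt f-\sqrt g\|_{L^2}$ satisfies $H^2\le\min\{2,\|f-g\|_{L^1},\mathrm{KL}(f\|g)\}$ and $\|f-g\|_{L^1}\le2H$. By Cauchy–Schwarz,
$$|\mathbb E_fZ-\mathbb E_gZ|\le H(f,g)\big[(\mathbb E_fZ^2)^{1/2}+(\mathbb E_gZ^2)^{1/2}\big].\tag{1}$$

## II. System model and problem formulation

The state $x_t\in\mathbb R^n$ starts at a fixed point and is driven by the input $u_t\in\mathbb R^m$:
$$x_{t+1}=A_{s_t}x_t+B_{s_t}u_t+\Sigma_{s_t}^{1/2}w_t.\tag{2}$$
The mode $s_t\in\{1,\dots,k\}$ is a Markov chain with transition matrix $P$ and any initial law. The $w_t$ are i.i.d. $\mathcal N(0,I)$ and independent of the chain. The true model is $\theta=(\{A_i,B_i,\Sigma_i\}_{i\le k},P)$.

A *controller* draws $u_t$ from a Borel kernel given $\mathcal F_t=\sigma(x_{0:t},u_{0:t-1})$, using independent randomization. It never sees the mode. Given $Q,R\succ0$, let $c(x,u)=\|x\|_Q^2+\|u\|_R^2$, $c_t=c(x_t,u_t)$ and $X_t=1+\|x_t\|^2$. The optimal cost and the regret are
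$$J^*=\inf\ \limsup_{T\to\infty}\frac1T\,\mathbb E\sum_{t<T}c_t,\qquad \mathcal R_T=\sum_{t<T}(c_t-J^*).$$
The infimum is over all controllers, including those designed with knowledge of $\theta$.

**Assumption 1.** $\Sigma_i\succ0$ and $P_{ij}>0$ for all $i,j$.

**Assumption 2.** For all $i\ne j$, either $B_i\ne B_j$ or $A_i-A_j$ is invertible.

**Assumption 3.** The system is stabilizable, that is, $J^*<\infty$.

Assumption 2 says that from every nonzero state some input separates modes $i$ and $j$. It holds on an open set of full measure. It is implied by the condition of [7] that $A_i-A_j-(B_i-B_j)K$ be invertible for some $K$. Assumption 3 is needed for the regret to be defined.

By Proposition 1 in Sec. IV, there are $\Pi_i\succ0$ such that
$$\|x\|_{\Pi_i}^2=\min_u\Big[c(x,u)+\sum_jP_{ij}\|A_jx+B_ju\|_{\Pi_j}^2\Big]\quad\text{for all }x,i.\tag{3}$$
Fix such a solution. The minimizer is $K_ix$, where
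$$K_i=-S_i^{-1}\sum_jP_{ij}B_j^\top\Pi_jA_j,\qquad S_i=R+\sum_jP_{ij}B_j^\top\Pi_jB_j.$$
These are the gains of a fictitious controller that is told $s_{t-1}$ at time $t$. Put $F_{ij}=A_j+B_jK_i$ and $\Psi_L=F_{s_{L-1}s_L}\cdots F_{s_0s_1}$.

**Definition 1.** An exponent $q\in(2,4]$ is *admissible* if $\max_i\mathbb E[\|\Psi_L\|^q\mid s_0=i]\to0$ as $L\to\infty$.

An admissible exponent always exists (Proposition 2).

### A. The adaptive controller

A *model* $\vartheta$ is any parameter, with any number of modes, that satisfies Assumption 1. Models with a given number of modes form an open convex subset of a Euclidean affine space. We write $\operatorname{dist}(\vartheta,\theta)$ for the minimum of $\|\vartheta-\theta\|$ over relabelings of the modes.

For integers $1\le j\le a$, let $\Theta_{a,j}$ be the compact class of $j$-mode models with $\|A_i\|,\|B_i\|,\|\Sigma_i\|,\|\Sigma_i^{-1}\|\le a$ and all transition probabilities at least $1/a$. Order these classes lexicographically in $(a,j)$.

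*Planning.* Let $\phi_i(\cdot\mid x,u)$ be the density of $\mathcal N(A_ix+B_iu,\Sigma_i)$ in model $\vartheta$. In that model the law $b_t^\vartheta$ of $s_t$ given $\mathcal F_t$, called the belief, obeys the filter
$$b_{t+1}^\vartheta(j)\ \propto\ \sum_ib_t^\vartheta(i)\,\phi_i(x_{t+1}\mid x_t,u_t)\,P_{ij}.$$
For $\gamma\in[1/2,1)$, let $V_\vartheta(x,b)$ be the infimum of $\mathbb E^\vartheta\sum_t\gamma^tc_t$ when $x_0=x$ and $s_0\sim b$. This is the value of a Markov decision process with state $(\vartheta,x,b)$ [20, Ch. 10].

Its transitions are weakly continuous. Its cost is nonnegative, continuous, and coercive in $u$ uniformly in the state. For such processes the value is lower semicontinuous and satisfies the optimality equation, and a Borel stationary optimal policy $\pi_\vartheta(x,b)$ attains the minimum [21].

Since $V_\vartheta(x,b)\ge\|x\|_Q^2$, the number
$$J_\gamma(\vartheta)=(1-\gamma)\min_{x,b}V_\vartheta(x,b)\in[0,\infty]$$
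is well defined and lower semicontinuous in $\vartheta$. When it is finite, $h_\vartheta=V_\vartheta-\min V_\vartheta\ge0$ satisfies
$$c(x,u)+\gamma\,\mathbb E^\vartheta[h_\vartheta(x_1,b_1)\mid x,b,u]\ \ge\ h_\vartheta(x,b)+J_\gamma(\vartheta),\tag{4}$$
with equality at $u=\pi_\vartheta(x,b)$.

*Testing.* Fix a prior $\mu$ on models that has a positive continuous density for each number of modes. The controller works in phases, and each phase consists of rounds. A round is either one step or a *probe*, which is two steps with independent $\mathcal N(0,I)$ inputs.

At the start of a phase, every filter is reset to the uniform belief and the posterior on models is reset to $\mu$. Let $f_r^\vartheta$ be the law that $\vartheta$ predicts for the data of round $r$, given the earlier rounds. Let $f_r^\mu$ be its posterior average. The *discrepancy* of $\vartheta$ is
$$D(\vartheta)=\Big(\sum_rH^2(f_r^\vartheta,f_r^\mu)\Big)^{1/2},$$
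summed over the completed rounds of the current phase.

*Stabilizing.* A *candidate* is a finite list $\{A_i^\circ,B_i^\circ,K_i^\circ\}$ of rational matrices together with a rational $\eta>0$. When switched on, it sets $\hat\imath=1$ and repeats
$$u_t=K_{\hat\imath}^\circ x_t+\eta\|x_t\|\xi_t,\qquad \hat\imath\leftarrow\arg\min_j\|x_{t+1}-A_j^\circ x_t-B_j^\circ u_t\|,$$
where the $\xi_t$ are independent and uniform on the unit ball. Fix a sequence $\kappa_1,\kappa_2,\dots$ in which every candidate occurs infinitely often, and start with $\kappa_1$. To *return* means to switch on the current candidate and run it, for at least one step, until the state lies in $\mathcal A=\{1\le\|x\|\le2\}$.

Epoch $\ell=2,3,\dots$ uses $N=2^\ell$ and $\gamma=1-1/N$, and has three phases.

1. **Recovery.** Return from the current state $x$. Abort if $\sum(1+c_t)$ over the phase exceeds $\ell^2(1+\|x\|^2)$.

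2. **Probing.** Probe and then return, $N\ell^{11}$ times. Abort if, after some round, $\sum(1+c_t)$ over the phase exceeds $N\ell^{13}$. At the end, let $\mathcal C$ be the first nonempty set $\{\vartheta\in\Theta_{a,j}:D(\vartheta)\le\ell\}$ with $a\le\ell$. Abort if there is none.

3. **Control.** Let $t_0$ be the starting time. At each $t\ge t_0$, do the following.
   - If $\sum_{\tau=t_0}^tX_\tau^2>N^2$, end the epoch.
   - If $t=t_0$, or if the model in use has discrepancy above $8\ell$ and $\|x_t\|\le\ell$, select a new model. It minimizes $J_\gamma$ over $\{\vartheta\in\mathcal C:D(\vartheta)\le\ell\}$. Abort if this set is empty.
   - Apply $u_t=\pi_\vartheta(x_t,b_t^\vartheta)$, where $\vartheta$ is the model in use.

An abort starts the next epoch with the next candidate. Otherwise the candidate is kept. Every epoch is finite. Each selection minimizes a lower semicontinuous function over a compact set that depends measurably on the data, so it can be made measurably. The estimate $\hat\theta_T$ is any element of the latest set $\mathcal C$ available at time $T$.

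### B. The main results

The first theorem gives consistency and a data-dependent regret bound.

**Theorem 1.** *Under Assumptions 1–3, the controller above has the following properties almost surely. Only finitely many epochs are aborted. For all large $T$ the estimate $\hat\theta_T$ has $k$ modes, and $\operatorname{dist}(\hat\theta_T,\theta)=O(T^{-1/4})$. With $\Gamma_T=\sum_{t\le T}X_t^2$,*
$$|\mathcal R_T|=O\big(\sqrt{\Gamma_T}\,\log^{13}\Gamma_T\big).$$

The second theorem removes the dependence on the data.

**Theorem 2.** *Under Assumptions 1–3, for every admissible $q$ the same controller satisfies*
$$|\mathcal R_T|=O\big(T^{2/q}\log^{16}T\big)\quad a.s.$$
*In particular, $\frac1T\sum_{t<T}c_t\to J^*$ a.s. on every such system. If $q=4$ is admissible, then $|\mathcal R_T|=\tilde O(\sqrt T)$ a.s.*

Thus $\sum_{t\le T}\|x_t\|^2=O(T)$. Stability in the average sense, a hypothesis in [1], is here a conclusion.

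**Theorem 3.** *(a) Under Assumptions 1–3, every controller, even one designed for $\theta$, satisfies $\limsup_T\mathcal R_T/\sqrt T=+\infty$ a.s.*

*(b) For each $q^*\in(2,4)$ there is a system satisfying Assumptions 1–3 whose admissible exponents form the interval $(2,q^*)$, and on which every controller satisfies $\limsup_T\mathcal R_T/T^\alpha=+\infty$ a.s. for all $\alpha<2/q^*$.*

**Remark 1.** The theorems describe what feedback can achieve asymptotically. The controller solves dual control problems exactly and is not computationally efficient. The cost of its finitely many aborted epochs may be very large.

## III. Proofs of the main results

Let $p=\frac12\min_{ij}P_{ij}$. All neighborhoods of $\theta$ below consist of $k$-mode models with transition probabilities at least $p$ and with uniformly bounded $A_i,B_i,\Sigma_i,\Sigma_i^{-1}$. For these models, the uniform belief and every updated belief have all entries at least $p$. We write this as $b\ge p$.

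### A. Preliminary results

In this subsection $C_0$ denotes constants that do not depend on the auxiliary parameters $\varepsilon,\eta,\delta,L$, while $C$ may depend on them. Define
$$g(x,b)=\min_u\Big[c(x,u)+\sum_jb(j)\|A_jx+B_ju\|_{\Pi_j}^2\Big]\le C_0\|x\|^2.$$
The minimizer is $K(b)x$, with $\|K(b)\|\le C_0$.

Let $\mathcal G_t=\mathcal F_t\vee\sigma(s_{0:t-1})$. For $t\ge1$, put $U_t=\|x_t\|^2_{\Pi_{s_{t-1}}}$ and $v_t=u_t-K_{s_{t-1}}x_t$. Here $g$, $\Pi$ and $K$ always refer to $\theta$. Completing the square in (3) gives, for $\vartheta$ near $\theta$,
$$\mathbb E^\vartheta[c_t+U_{t+1}\mid\mathcal G_t,u_t]=U_t+\|v_t\|_{S_{s_{t-1}}}^2+r_t,\qquad |r_t|\le C_0(1+\|\vartheta-\theta\|c_t).\tag{5}$$
If $s_0\sim b$, this also holds at $t=0$, with $U_0=g(x_0,b)$, $v_0=u_0-K(b)x_0$, and weight $R+\sum_jb(j)B_j^\top\Pi_jB_j$. Let $\tau_{\mathcal A}=\min\{t\ge1:x_t\in\mathcal A\}$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold and (3) has a positive definite solution. For every $\varepsilon>0$ there are a candidate $\kappa$, a neighborhood of $\theta$ and a constant $C$ such that the following hold for every $\vartheta$ in the neighborhood, $x_0=x$ and $s_0\sim b$.*

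*(a) Under $\kappa$, $\ \mathbb E^\vartheta\sum_{t<\tau_{\mathcal A}}(1+c_t)\le C(1+\|x\|^2)$ and $\mathbb E^\vartheta\sum_{t<T}c_t\le C(\|x\|^2+T)$.*

*(b) If the first gain of $\kappa$ is replaced by $K(b)$, then $\tau_{\mathcal A}<\infty$ a.s. and $\mathbb E^\vartheta\sum_{t<\tau_{\mathcal A}}c_t\le g(x,b)+\varepsilon\|x\|^2+C$.*

*Proof.* Let $0<\delta\le\eta\le1$. Take $(A_i^\circ,B_i^\circ,K_i^\circ)$ within $\delta$ of $(A_i,B_i,K_i)$, and let $\|\vartheta-\theta\|\le\delta$. Then $\|u_t\|\le C_0\|x_t\|$ and $\|x_{t+1}\|\le C_0(\|x_t\|+\|w_t\|)$.

Let $E_t$ be the event that the index computed from $x_{t+1}$ differs from $s_t$. On $E_t$, comparing the two residuals shows that for some $i\ne j$,
$$\|(A_i-A_j)x_t+(B_i-B_j)u_t\|\le C_0(\delta\|x_t\|+\|w_t\|).$$
For $x_t\ne0$, the probability of this inequality given $(\mathcal G_t,w_t)$ is at most $C_0(\delta+\|w_t\|/\|x_t\|)/\eta$. If $B_i\ne B_j$, this is because a nonzero linear form in $\xi_t$ has a bounded density. If $B_i=B_j$, it is because the left side is at least $\|x_t\|/C_0$. Hence, for all $x_t$,
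$$\mathbb E^\vartheta[\|x_{t+1}\|^2\mathbf 1_{E_t}\mid\mathcal G_t]\le C_0\big(1+(\delta\|x_t\|^2+\|x_t\|)/\eta\big).$$

For $t\ge1$ we have $\|v_t\|^2_{S_{s_{t-1}}}\le C_1(\eta^2+\mathbf 1_{E_{t-1}})\|x_t\|^2$, with $C_1$ independent of $\eta$ and $\delta$. Put $W_t=U_t+C_1\|x_t\|^2\mathbf 1_{E_{t-1}}$. By (5),
$$\mathbb E^\vartheta[c_t+W_{t+1}\mid\mathcal G_t]\le W_t+C_0(\eta^2+\delta/\eta)\|x_t\|^2+C_0(1+\|x_t\|/\eta).$$
This also holds at $t=0$, with $W_0=C_0\|x\|^2$ in case (a) and $W_0=g(x,b)$ in case (b).

Given $\varepsilon'\in(0,1/2]$, choose $\eta$, then $\delta$, and then a radius $\rho$, so that
$$\mathbb E^\vartheta[1+(1-\varepsilon')c_t+W_{t+1}\mid\mathcal G_t]\le W_t+C\,\mathbf 1\{\|x_t\|\le\rho\}.$$
Summing over $t<T$ gives the second bound in (a).

Whenever $\|x_t\|\le\rho$, the next state lies in $\mathcal A$ with conditional probability at least $1/C$. So the expected number of such times before $\tau_{\mathcal A}$ is at most $C$, and
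$$\mathbb E^\vartheta\sum_{t<\tau_{\mathcal A}}\big(1+(1-\varepsilon')c_t\big)\le W_0+C.$$
Taking $\varepsilon'$ small gives the remaining claims. ∎

**Lemma 2.** *There are a neighborhood $\mathcal U$ of $\theta$ and a constant $C_0$ such that, for all $\vartheta\in\mathcal U$ and $\gamma\in[1/2,1)$,*
$$J_\gamma(\vartheta)\le C_0,\qquad h_\vartheta(x,b)\le C_0(1+\|x\|^2),\qquad\|\pi_\vartheta(x,b)\|\le C_0(1+\|x\|).$$
*Moreover, $J^*-C_0(1-\gamma)\le J_\gamma(\theta)\le J^*$.*

*Proof.* Use Lemma 1 with $\varepsilon=1$. The second bound in (a) and Abel summation show that $V_\vartheta$ is finite and $V_\vartheta(0,b)\le C_0/(1-\gamma)$. This bounds $J_\gamma$.

The cost of a fixed controller is linear in $b$, so $h=h_\vartheta$ is concave in $b$. Any belief $b'\ge p$ can be written as $pb+(1-p)b''$ with $b$ an arbitrary belief. Since $h\ge0$, we get $h(x,b')\ge p\,h(x,b)$. Let $\bar h(x)$ be the value of $h$ at the uniform belief. Then
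$$p\,\bar h(x)\le h(x,b')\le\bar h(x)/p\quad\text{for all }b'\ge p.$$

At a minimizer $(x^*,b^*)$ of $V_\vartheta$, with optimal input $u^*$, equation (4) reads
$$c(x^*,u^*)+\gamma\,\mathbb E^\vartheta h(x_1,b_1)=J_\gamma(\vartheta)\le C_0.$$
So $x^*$ and $u^*$ are bounded, and the density of $x_1$ is bounded below on $\mathcal A$. It follows that $\int_{\mathcal A}\bar h\le C_0$.

From any $(x,b)$, run one of the controllers of Lemma 1 until $\tau_{\mathcal A}$ and act optimally afterwards. Since $\min V_\vartheta\ge0$,
$$h(x,b)\le\mathbb E^\vartheta\sum_{t<\tau_{\mathcal A}}c_t+\mathbb E^\vartheta h(x_{\tau_{\mathcal A}},b_{\tau_{\mathcal A}}).\tag{6}$$
The conditional density of each state given the past is bounded. So the last term is at most
$$p^{-1}\sum_{t\ge1}\mathbb E^\vartheta\big[\mathbf 1\{\tau_{\mathcal A}\ge t\}\mathbf 1_{\mathcal A}(x_t)\bar h(x_t)\big]\le C_0\,\mathbb E^\vartheta\tau_{\mathcal A}\int_{\mathcal A}\bar h.$$
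Lemma 1(a) now bounds $h$. The bound on $\pi_\vartheta$ follows from $c(x,\pi_\vartheta)\le h+J_\gamma(\vartheta)$.

Finally, take $\vartheta=\theta$ and write $h_t=h_\theta(x_t,b_t)$. For a controller with finite average cost, (4) gives $\mathbb E\sum_{t<T}c_t\ge TJ_\gamma(\theta)-\mathbb Eh_T$, and $\mathbb Eh_T$ is bounded along a subsequence. Hence $J^*\ge J_\gamma(\theta)$. Under $\pi_\theta$, equality in (4) and $h_t\le C_0(1+c_t)$ give
$$\mathbb E\sum_{t<T}c_t\le TJ_\gamma(\theta)+h_0+C_0(1-\gamma)\,\mathbb E\sum_{t<T}(1+c_t).$$
This proves $J^*\le J_\gamma(\theta)+C_0(1-\gamma)$ for $\gamma$ near $1$. Enlarging $C_0$ covers the other $\gamma$. ∎

The next lemma transfers the stable moments of the Riccati loop to the optimal dual controller of a nearby model.

**Lemma 3.** *Let $q$ be admissible. There are $L\in\mathbb N$, $\delta>0$ and $C$ with the following property. Suppose $1-\gamma\le\delta$, $\|\vartheta-\theta\|(1+\|x\|)\le\delta$ and $b\ge p$. Apply $\pi_\vartheta$, with its filter started at $b$, to the true system started at $x$ in any fixed mode. Then*
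$$\mathbb E\|x_L\|^q\le\tfrac12\|x\|^q+C,\qquad\max_{t\le L}\mathbb E\|x_t\|^q\le C(1+\|x\|^q).$$

*Proof.* The second bound follows from the linear growth of $\pi_\vartheta$. For the first, fix $L\ge2$ and $\varepsilon\in(0,1)$, and put $M=\max\{L,\lceil1/\varepsilon\rceil\}$. Take $\delta\le\varepsilon$ so small that Lemmas 1 and 2 apply and $\gamma^{-2M}\le1+\varepsilon$.

*Step 1: in its own model, the dual controller tracks the Riccati gains.* Let the system be $\vartheta$, with $s_0\sim b$. By Lemma 2, $h_\vartheta$ is bounded on $\mathcal A$. So (6) and Lemma 1(b) give
$$h_\vartheta(x,b)\le g(x,b)+\varepsilon\|x\|^2+C.$$
Iterating the equality in (4), we obtain
$$\mathbb E^\vartheta\sum_{t\le2M}c_t\le g(x,b)+C_0\varepsilon\|x\|^2+C.\tag{7}$$
Hence some $M'\in(M,2M]$ has $\mathbb E^\vartheta U_{M'}\le C_0\mathbb E^\vartheta c_{M'}\le C_0\varepsilon\|x\|^2+C$.

Sum (5) over $t<M'$, and bound the terms $r_t$ by (7). This gives
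$$\mathbb E^\vartheta\sum_{t<M'}c_t+\mathbb E^\vartheta U_{M'}\ge g(x,b)+\lambda_{\min}(R)\,\mathbb E^\vartheta\sum_{t<M'}\|v_t\|^2-C_0\varepsilon\|x\|^2-C.$$
Comparison with (7) yields
$$\mathbb E^\vartheta\sum_{t<L}\|v_t\|^2\le C_0\varepsilon\|x\|^2+C.$$
Conditioning on $s_0=i$ multiplies this bound by at most $1/p$.

*Step 2: transfer to the true system.* Let $Z=\sum_{1\le t<L}\|v_t\|$, and let $C_L$ denote constants that depend on $L$ but not on $\varepsilon$. Under either model, $\|Z\|_8\le C_L(1+\|x\|)$.

Compare the laws of $(x_t,u_t,s_t)_{t\le L}$ under $\theta$ and $\vartheta$, with the same controller and the same initial mode. By the chain rule, their Kullback–Leibler divergence is at most
$$C_L\|\vartheta-\theta\|^2(1+\|x\|)^2\le C_L\varepsilon^2.$$
Applying (1) to $Z^2$ gives $\mathbb E^\theta Z^2\le C_L\varepsilon\|x\|^2+C$. By the inequalities of Hölder and Young, under $\theta$,
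$$\|Z\|_q\le\|Z\|_4\le\|Z\|_2^{1/3}\|Z\|_8^{2/3}\le C_L\varepsilon^{1/6}\|x\|+C.$$

*Step 3: contraction.* For $t\ge1$,
$$x_{t+1}=F_{s_{t-1}s_t}x_t+B_{s_t}v_t+\Sigma_{s_t}^{1/2}w_t.$$
Given $s_0$, the matrix $\Psi_{L-1}$ is independent of $x_1$. Therefore
$$\|x_L\|_q\le\big(C_0\|\Psi_{L-1}\|_q+C_L\varepsilon^{1/6}\big)\|x\|+C.$$
Choose $L$ and then $\varepsilon$ so that the bracket is at most $1/2$. The claim follows by convexity of $z\mapsto z^q$. ∎

### B. Identification with hidden modes

From now on constants do not depend on $\ell$. Let $d$ be the dimension of the space of $k$-mode models.

Condition on the observations up to the start of a phase. The *reference law* of the phase is its law under $\theta$ when the initial mode is uniform. Under this law, $f_r^\theta$ is the conditional law of round $r$. The true conditional probability of any event is at most $k$ times its reference probability.

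**Lemma 4.** *Almost surely, the following hold in the probing and control phases of all late epochs.*

*(a) $\|w_t\|\le\ell$ at every step.*

*(b) $D(\theta)\le\ell$ as long as $\sum(1+c_t)$ over the phase is at most $N^3$.*

*Proof.* These phases have at most $CN^2$ steps, and $\mathbb P(\|w_t\|>\ell)\le Ce^{-\ell^2/4}$. The Borel–Cantelli lemma gives (a).

Let $\Lambda_r$ be the $\mu$-average of the likelihood of the first $r$ rounds, divided by their likelihood at $\theta$. Under the reference law, $(\Lambda_r/\Lambda_{r-1})^{1/2}$ has conditional mean $1-\frac12H^2(f_r^\theta,f_r^\mu)$. So $\Lambda_r^{1/2}e^{D(\theta)^2/2}$ is a nonnegative supermartingale. By Ville's inequality, outside an event of true probability at most $ke^{-\ell}$,
$$D(\theta)^2\le2\ell-\log\Lambda_r\quad\text{after every round }r.$$

The likelihood is a sum of positive terms, one for each mode path. Near $\theta$, the logarithm of each term has gradient at most $C\sum(1+c_t+\|x_{t+1}\|^2)$. Under (a) and the cost bound, this is at most $CN^4$.

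So on the ball of radius $N^{-4}$ around $\theta$, the likelihood is at least $1/C$ times its value at $\theta$. The ball has prior mass at least $N^{-4d}/C$. Thus $D(\theta)^2\le C\ell\le\ell^2$ for large $\ell$, and Borel–Cantelli gives (b). ∎

Let $\Theta^*$ be the first class that contains $\theta$. Let $f_{\vartheta,b,x}$ be the density of the data $(u_0,x_1,u_1,x_2)$ of a probe started at $x$ with belief $b$.

**Lemma 5.** *There is a constant $C$ with the following property. Let $x\in\mathcal A$, $b\ge p$, $\vartheta\in\Theta_{a,j}$ and $b'\ge1/a$. Then $H(f_{\vartheta,b',x},f_{\theta,b,x})$ is at least $1/C$ if $\Theta_{a,j}$ precedes $\Theta^*$, and at least $\operatorname{dist}(\vartheta,\theta)/C$ if $\Theta_{a,j}=\Theta^*$.*

*Proof.* Up to the positive density of the inputs,
$$f_{\theta,b,x}=\sum_{i,l}b(i)P_{il}\,\psi_{il},\qquad\psi_{il}=\phi_i(x_1\mid x,u_0)\,\phi_l(x_2\mid x_1,u_1).$$
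The function $\psi_{il}$ determines $(A_ix,B_i,\Sigma_i)$ and $(A_l,B_l,\Sigma_l)$. Since $x\ne0$, Assumption 2 shows that the $k^2$ functions $\psi_{il}$ are distinct.

Distinct functions of this form, from any models, are linearly independent over the polynomials. To see this, note that they are normalized, so their logarithms differ by nonconstant polynomials. Restrict a supposed relation to a generic line. One exponential then dominates the others at infinity, which is impossible.

*Exact equality.* Suppose $f_{\vartheta,b',x}=f_{\theta,b,x}$, and let $P'$ be the transition matrix of $\vartheta$. All coefficients are positive, so the same functions $\psi$ occur on both sides. Hence each mode $i'$ of $\vartheta$ has the triple $(A,B,\Sigma)$ of a true mode $\chi(i')$, and $\chi$ is onto. Moreover,
$$b(i)P_{il}=\sum_{\chi(i')=i,\ \chi(l')=l}b'(i')P'_{i'l'}.$$
Summing over $l$ gives $b(i)=\sum_{\chi(i')=i}b'(i')$, and hence $P_{il}\ge1/a$. Thus $\theta\in\Theta_{a,k}$ with $k\le j$, so $\Theta_{a,j}$ does not precede $\Theta^*$. If $j=k$, then $(\vartheta,b')$ is a relabeling of $(\theta,b)$. The first claim follows by compactness and continuity.

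*The linear bound.* If the second claim fails, there are $\vartheta_\nu,b_\nu',b_\nu,x_\nu$ along which $H/\operatorname{dist}(\vartheta_\nu,\theta)\to0$. Pass to a convergent subsequence and relabel. By the previous paragraph,
$$\epsilon_\nu=\|\vartheta_\nu-\theta\|+\|b'_\nu-b_\nu\|\to0.$$
We may assume that $(\vartheta_\nu-\theta,b_\nu'-b_\nu)/\epsilon_\nu$ converges to some $(\dot\theta,\dot b)\ne0$. Since $\|f_{\vartheta_\nu,b'_\nu,x_\nu}-f_{\theta,b_\nu,x_\nu}\|_{L^1}/\epsilon_\nu\to0$, Fatou's lemma shows that the derivative of $f_{\theta,b,x}$ in this direction vanishes identically.

This derivative is a combination of the $\psi_{il}$ with polynomial coefficients. By independence, the derivative of each $\log(b(i)P_{il}\psi_{il})$ vanishes. With $e=x_2-A_lx_1-B_lu_1$, its terms that involve $e$ are
$$\tfrac12e^\top\Sigma_l^{-1}\dot\Sigma_l\Sigma_l^{-1}e+e^\top\Sigma_l^{-1}(\dot A_lx_1+\dot B_lu_1).$$
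So $\dot\Sigma_l$, $\dot A_l$ and $\dot B_l$ vanish for all $l$. What remains is $\dot b(i)P_{il}+b(i)\dot P_{il}=0$. Summing over $l$ gives $\dot b=0$, and then $\dot P=0$. This is a contradiction. ∎

Suppose a late epoch stays within its two cost budgets. At the end of its probing phase $D(\theta)\le\ell$, by Lemma 4. By the triangle inequality, every $\vartheta$ with $D(\vartheta)\le\ell$ then has $\sum_rH^2(f_r^\vartheta,f_r^\theta)\le4\ell^2$. This sum includes $N\ell^{11}$ probes, so Lemma 5 gives
$$\theta\in\mathcal C\subset\Theta^*,\qquad\sup_{\vartheta\in\mathcal C}\operatorname{dist}(\vartheta,\theta)\le\Delta:=CN^{-1/2}\ell^{-9/2}.\tag{8}$$

Call an epoch *regular* if it reaches its control phase and (8) holds. This is determined by the observations at the start of that phase. We have shown that, almost surely, every late epoch that stays within its budgets is regular.

### C. The control phase

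Consider a regular epoch with $\ell$ large. Relabeling changes neither predictions nor optimality, so we treat each selected model as lying within $\Delta$ of $\theta$. The executed steps satisfy
$$\sum_tX_t^2\le N^2,\qquad X_t\le N,\qquad\|u_t\|^2\le CX_t.\tag{9}$$
By Lemma 4, almost surely in all late regular epochs, $D(\theta)\le\ell$ throughout the phase. The phase is then not aborted, and each selected model satisfies
$$J_\gamma(\vartheta)\le J_\gamma(\theta)\le J^*.\tag{10}$$

A *segment* runs from one selection to the next, or to the end of the phase. Its model is *rejected* when its discrepancy first exceeds $8\ell$. Rounds are now single steps with deterministic inputs, so we regard $f_t^\vartheta$ as the predicted density of $x_{t+1}$.

**Lemma 6.** *There is a constant $C_*$ such that, almost surely, every late regular epoch has at most $C_*\ell$ segments.*

*Proof.* Assume the conclusions of Lemma 4. We first linearize $\vartheta\mapsto\sqrt{f_t^\vartheta}$ on the ball $\|\vartheta-\theta\|\le\Delta$.

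*Finite memory.* Let $t'=\max\{t_0,t-\ell^2\}$ and $Y_t=\max_{t'\le\tau\le t}X_\tau$. Let $\tilde b_t^\vartheta$ and $\tilde f_t^\vartheta$ be the belief and prediction obtained by restarting the filter from the uniform belief at $t'$. The corresponding posterior on paths $(i_{t'},\dots,i_t)$ is proportional to $e^\lambda$, where
$$\lambda=\sum_{\tau=t'}^{t-1}\big[\log\phi_{i_\tau}(x_{\tau+1}\mid x_\tau,u_\tau)+\log P_{i_\tau i_{\tau+1}}\big]$$
is evaluated at $\vartheta$.

Under this posterior the path is a Markov chain. Its transitions have the form $P_{ij}\beta_\tau(j)/\sum_lP_{il}\beta_\tau(l)$, with positive $\beta_\tau$ that do not depend on the belief at $t'$. They are at least $p\,\beta_\tau(j)/\sum_l\beta_\tau(l)$. Doeblin's bound therefore gives
$$H^2(f_t^\vartheta,\tilde f_t^\vartheta)\le\sum_j|b_t^\vartheta(j)-\tilde b_t^\vartheta(j)|\le2(1-p)^{\ell^2}.$$

*Derivatives.* Let $e_\tau(j)$ be the residual $x_{\tau+1}-A_jx_\tau-B_ju_\tau$ at $\vartheta$. For the true mode,
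$$\|e_\tau(s_\tau)\|\le C(\ell+\Delta\sqrt N)\le C\ell.$$
Replacing $i_\tau=j$ by $s_\tau$ changes the transition weights by a factor of at most $p^{-2}$. So the posterior probability of $i_\tau=j$ is at most $\min\{1,\exp(C\ell^2-\|e_\tau(j)\|^2/C)\}$. Writing $\langle\cdot\rangle$ for the posterior mean, we get $\langle\|e_\tau(i_\tau)\|^4\rangle\le C\ell^4$.

The gradient of $\log\phi_j$ in $\vartheta$ is at most $CX_\tau^{1/2}(1+\|e_\tau(j)\|^2)$, and its Hessian is at most $CX_\tau(1+\|e_\tau(j)\|^2)$. The window has at most $\ell^2$ terms, so
$$\big\langle\|\nabla\lambda\|^2+\|\nabla^2\lambda\|\big\rangle\le C\ell^8Y_t.$$
Differentiating $\tilde b_t^\vartheta(j)=\langle\mathbf 1\{i_t=j\}\rangle$ twice gives the same bound for $\|\nabla\tilde b_t^\vartheta(j)\|^2+\|\nabla^2\tilde b_t^\vartheta(j)\|$.

Now $(\tilde f_t^\vartheta)^{1/2}$ is the Euclidean norm of the vector with entries $a_j=(\tilde b_t^\vartheta(j)\phi_j)^{1/2}$. Its gradient is at most $\sum_ja_j\|\nabla\log a_j\|$, and its Hessian is at most $C\sum_ja_j(\|\nabla\log a_j\|^2+\|\nabla^2\log a_j\|)$. Use $\tilde b_t^\vartheta\ge p$ and Gaussian moments. The $L^2$ norms of the gradient and the Hessian are then at most $C\ell^4Y_t^{1/2}$ and $C\ell^8Y_t$.

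*Linearization.* Let $\mathcal L_t:\mathbb R^d\to L^2$ be the derivative of $(\tilde f_t^\vartheta)^{1/2}$ at $\theta$. By (9), $\sum_tY_t^2\le(\ell^2+1)N^2$. Taylor's formula gives, uniformly on the ball,
$$\sum_t\Big\|\sqrt{f_t^\vartheta}-\sqrt{f_t^\theta}-\mathcal L_t(\vartheta-\theta)\Big\|_{L^2}^2\le C\ell^{18}\Delta^4N^2+CN^2(1-p)^{\ell^2}\le C.\tag{11}$$

*Counting.* Put $G_t=\Delta^{-2}I+\sum_{t_0\le\tau<t}\mathcal L_\tau^*\mathcal L_\tau$. Suppose $\vartheta$ is selected at time $\sigma$ and rejected at time $\sigma'$. Since $D(\theta)\le\ell$, the quantity $\big(\sum_{t_0\le\tau<t}H^2(f_\tau^\vartheta,f_\tau^\theta)\big)^{1/2}$ is at most $2\ell$ at $t=\sigma$ and exceeds $7\ell$ at $t=\sigma'$. By (11), for large $\ell$,
$$\|\vartheta-\theta\|_{G_\sigma}\le3\ell,\qquad\|\vartheta-\theta\|_{G_{\sigma'}}\ge6\ell.$$
As $G_{\sigma'}\succeq G_\sigma$, this forces $\det G_{\sigma'}\ge4\det G_\sigma$. Over the whole phase the determinant grows by a factor of at most $(1+C\Delta^2\ell^8N^3)^d$. So there are at most $C\ell$ rejections. ∎

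**Lemma 7.** *Let $q$ be admissible. Almost surely, in every late regular epoch, no model is used for more than $\ell^2$ steps after its rejection, and the control phase lasts at least $N^{q/2}\ell^{-3}$ steps.*

*Proof.* By Lemma 6, it suffices to consider the first $C_*\ell$ segments. At every executed step, $\Delta(1+\|x_t\|)\le C\ell^{-9/2}$. So Lemma 3 applies, conditionally on $\mathcal F_t$ and $s_{0:t}$, to the continuation of the current policy for $L$ steps. This continuation agrees with the actual trajectory up to the end of the segment.

Fix a segment, and let $\sigma$ be either its selection time or its rejection time. Put $y_j=\|x_{\sigma+jL}\|^q$ if step $\sigma+jL$ is executed in this segment, and $y_j=0$ otherwise.

First let $\sigma$ be the rejection time. Every step of the segment from then on has $\|x_t\|>\ell$. For large $\ell$, Lemma 3 therefore gives $\mathbb Ey_{j+1}\le\frac34\mathbb Ey_j$, and $y_0\le N^2$. The segment continues for more than $\ell^2$ steps with probability at most $N^2(3/4)^{\lfloor\ell^2/L\rfloor}$. This is summable over segments and epochs.

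Now let $\sigma$ be the selection time. Then $y_0\le\ell^q$ and $\mathbb Ey_{j+1}\le\frac12\mathbb Ey_j+C$. Put $T_0=N^{q/2}\ell^{-3}$. Sum $X_t^{q/2}$ over the states of the segment with $t\le\sigma+T_0$, including its terminal state. By both bounds in Lemma 3, this sum has mean at most $C(\ell^q+T_0)$.

When the phase ends without an abort, $\sum X_t^2>N^2$, with the terminal state included. Since $q\le4$, this implies $\sum X_t^{q/2}>N^{q/2}$. By Markov's inequality, the probability that this happens within $T_0$ steps and $C_*\ell$ segments is at most
$$C\ell(\ell^q+T_0)N^{-q/2}\le C\ell^{-2}.$$
Borel–Cantelli completes the proof. ∎

### D. Proof of Theorem 1

*Aborts.* Let $\kappa$ be a candidate from Lemma 1. By Lemma 1(a), a probe followed by a return under $\kappa$ has $\mathbb E\sum(1+c_t)\le C$. By the same lemma and Markov's inequality, an epoch that uses $\kappa$ exceeds one of its budgets with conditional probability at most $C\ell^{-2}$.

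Hence, almost surely, late epochs that use $\kappa$ are regular and are not aborted. If there were infinitely many aborts, every candidate, including $\kappa$, would be abandoned infinitely often. So there are finitely many aborts, and all late epochs are regular.

*Regret of a control phase.* Let $\vartheta_t$ be the model in use at time $t$, and put $H_t=H(f_t^{\vartheta_t},f_t^\theta)$. Up to its rejection, a segment contributes at most $(9\ell+2)^2$ to $\sum H_t^2$. Afterwards it contributes at most $2\ell^2$, by Lemma 7. With Lemma 6, $\sum_tH_t^2\le C\ell^3$.

Write $h_t=h_{\vartheta_t}(x_t,b_t^{\vartheta_t})$ and $h_t^+=h_{\vartheta_t}(x_{t+1},b_{t+1}^{\vartheta_t})$. Let $\mathbf E_t^\vartheta$ denote integration over $x_{t+1}$ against $f_t^\vartheta$. By (4) and (10),
$$c_t-J^*\le(h_t-h_t^+)+(h_t^+-\mathbf E_t^\theta h_t^+)+(\mathbf E_t^\theta h_t^+-\mathbf E_t^{\vartheta_t}h_t^+)+N^{-1}\mathbf E_t^{\vartheta_t}h_t^+.$$
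By Lemma 2, the second moment of $h_t^+$ under either density is at most $CX_t^2$. Sum the four terms over any initial part of the phase.

- The first term telescopes within each segment. Segments start with $\|x_t\|\le\ell$, and $h\ge0$, so the sum is at most $C\ell^3$.
- The second term is a martingale difference under the reference law, with total variance at most $CN^2$ by (9). By Doob's inequality, its partial sums are at most $N\ell$ in absolute value, outside an event of true probability at most $C\ell^{-2}$.
- By (1), the third sum is at most $C\sum H_tX_t\le CN\ell^{3/2}$.
- The fourth sum is at most $CN^{-1}\sum X_t\le CN$.

For a lower bound, redefine $h_t=h_\theta(x_t,b_t^\theta)$. By (4) and Lemma 2,
$$c_t-J^*\ge(h_t-h_{t+1})+(h_{t+1}-\mathbf E_t^\theta h_{t+1})-C/N.$$
The phase has at most $N^2$ steps. By (9) and Lemma 4(a), all its states, including the terminal one, have $X_t\le CN$. The martingale is bounded as before. So, almost surely in all late epochs, the regret of every initial part of the control phase is at most $CN\ell^{3/2}$ in absolute value.

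*Summation.* A late recovery phase starts with $X_t\le CN$. The budgets therefore bound $\sum|c_t-J^*|$ over the first two phases by $CN\ell^{13}$. If $T$ lies in epoch $\ell$, summing over epochs gives
$$|\mathcal R_T|=O(N\ell^{13})\quad\text{a.s.}\tag{12}$$
The stopping rule of epoch $\ell-1$ gives $\Gamma_T>(N/2)^2$, which proves the regret bound.

Late epochs have at most $CN^2$ steps, so $T=O(N^2)$. By (8), $\hat\theta_T$ has $k$ modes and error $O(N^{-1/2})=O(T^{-1/4})$. ∎

### E. Proof of Theorem 2

Let $T$ lie in a late epoch $\ell$. Lemma 7, applied to epoch $\ell-1$, gives $T\ge(N/2)^{q/2}\ell^{-3}$. Hence $\ell=O(\log T)$ and $N=O\big((T\log^3T)^{2/q}\big)$. Substitute these into (12) and use $13+6/q<16$. ∎

### F. Proof of Theorem 3

Fix a controller, an initial state and an initial mode law. Let $T$ be large, $y\ge\sqrt T$ and $\gamma=1-1/T$. Run the controller on a system $\vartheta\in\mathcal U$, still measuring regret against the optimal cost $J^*$ of $\theta$. Define
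$$\sigma=\min\{t:|\mathcal R_{t+1}|>y\}\wedge T,\qquad E_\pm=\{\sigma<T,\ \pm\mathcal R_{\sigma+1}>y\}.$$
Put $h_t=h_\vartheta(x_t,b_t^\vartheta)$ and $\zeta=J_\gamma(\vartheta)-J^*$. The event $\{t<\sigma\}$ is determined by $\mathcal F_t$ and $u_t$. So (4) gives $\zeta\,\mathbb E^\vartheta\sigma\le\mathbb E^\vartheta[\mathcal R_\sigma+h_\sigma]$.

For $t<\sigma$ we have $c_t\le2y+J^*$. By Lemma 2,
$$\mathcal R_\sigma+h_\sigma\le C_0y+C_0\max_{t<T}\|w_t\|^2$$
for large $T$, where $C_0$ depends only on $\theta$, $Q$ and $R$. On $E_-$ we have $c_\sigma<J^*$, and hence $\mathcal R_\sigma+h_\sigma\le-y+C$. Thus
$$\zeta\,\mathbb E^\vartheta\sigma\le y\big[C_0-(1+C_0)\,\mathbb P^\vartheta(E_-)\big]+C\log T.\tag{13}$$

*(a)* Fix $M\ge1$ and let $y=M\sqrt T$. Obtain $\vartheta$ from $\theta$ by multiplying every $\Sigma_i$ by $1+\beta/\sqrt T$. By scaling, $J_\gamma$ is multiplied by the same factor. The noise is nondegenerate, so $J^*>0$. Lemma 2 then gives $\zeta\ge\beta J^*/(2\sqrt T)$ for large $T$. Now (13) yields
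$$\mathbb P^\vartheta(E_-)\le\frac{C_0}{1+C_0}+o(1),\qquad\mathbb P^\vartheta(\sigma=T)\le\frac{2C_0M}{\beta J^*}+o(1).$$
For a large fixed $\beta=\beta(M)$, it follows that $\mathbb P^\vartheta(E_+)\ge1/(2+2C_0)$ for large $T$.

The likelihood ratio of the $T$ inflated noise vectors to the original ones has second moment $(1-\beta^2/T)^{-nT/2}\to e^{n\beta^2/2}$. By Cauchy–Schwarz, $\liminf_T\mathbb P^\theta(E_+)\ge\epsilon_M>0$, where $\epsilon_M$ depends on neither the controller nor the initial condition.

Apply this conditionally on $\mathcal F_{t_1}$ to the process after time $t_1$. For every $t_2\le t_1$ we obtain
$$\mathbb P\big(\mathcal R_t\ge\tfrac M2\sqrt t\text{ for some }t>t_2\mid\mathcal F_{t_1}\big)\ge\epsilon_M\quad\text{a.s.}$$
Let $t_1\to\infty$. By Lévy's zero–one law, the event has probability one. Since $t_2$ and $M$ are arbitrary, (a) follows.

*(b)* Take $n=m=1$, $Q=R=\Sigma_i=1$, $(A_1,B_1)=(2,0)$ and $(A_2,B_2)=(0,1)$. Let the modes be i.i.d., with mode 1 having probability $2^{-q^*}$. Then (3) holds with $K_i=0$ and $\Pi_i=(1-2^{2-q^*})^{-1}$. Also $\mathbb E|\Psi_L|^q=2^{(q-q^*)L}$, so the admissible exponents are those in $(2,q^*)$.

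It suffices to treat $\alpha\in(1/2,2/q^*)$. Use (13) with $\vartheta=\theta$ and $y=MT^\alpha$. Since $\zeta\ge-C/T$, again $\mathbb P(E_-)\le C_0/(1+C_0)+o(1)$.

Let $r$ be the least integer with $4^{r-1}\ge2y+J^*$. Given the past, a block of $r$ steps starting at a positive time lies entirely in mode 1 with probability $2^{-q^*r}\ge y^{-q^*/2}/C$. In that case the final state is conditionally Gaussian with variance at least $4^{r-1}$, whatever the inputs. Its cost then exceeds $2y+J^*$ with probability at least $1/4$. Using disjoint blocks,
$$\mathbb P(\sigma=T)\le\exp\big(-Ty^{-q^*/2}/(Cr)\big)\to0.$$
So $\liminf_T\mathbb P(E_+)\ge1/(1+C_0)$, and we conclude as in (a). ∎

## IV. Discussion on stabilizability and admissible exponents

Although the optimal controller has no explicit form, Assumption 3 and the condition for the $\tilde O(\sqrt T)$ rate can both be checked algebraically.

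### A. Stabilizability

**Proposition 1.** *Under Assumptions 1 and 2, $J^*<\infty$ if and only if (3) has a positive definite solution.*

A criterion of this form is due to Xue and Guo [7], under their stronger distinguishability condition. Appendix A proves the version used here. Together with Theorem 2, it shows that ignorance of the model affects neither the ability to stabilize the system in the average sense nor the almost sure long-run cost.

### B. Admissible exponents

**Proposition 2.** *If (3) has a positive definite solution, then some $q>2$ is admissible. The exponent $4$ is admissible if and only if the block matrix with $(j,i)$ block $P_{ij}F_{ij}^{\otimes4}$ has spectral radius less than one.*

The proof is in Appendix B. Neither statement requires the individual matrices $F_{ij}$ to be stable.

## V. Illustrative example

Consider an unstable plant whose control direction flips at hidden times:
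$$x_{t+1}=ax_t+s_tu_t+w_t,\qquad s_t\in\{-1,1\},\qquad\mathbb P(s_{t+1}\ne s_t\mid s_t)=\epsilon\in(0,1),$$
with $Q=R=1$. The data reveal the mode only when $u_t\ne0$, so the input has a dual role. By symmetry, (3) reduces to
$$\big(1-4\epsilon(1-\epsilon)a^2\big)\Pi^2-a^2\Pi-1=0.$$
The plant is therefore stabilizable exactly when $4\epsilon(1-\epsilon)a^2<1$.

Take $a=1.2$ and $\epsilon=0.01$. No constant gain is mean square stabilizing, because one mode would have multiplier at least $1.2$ and $0.99\cdot1.2^2>1$. Here $\Pi\approx2.046$. The multiplier $F_{ij}$ is about $0.410$ for $i=j$ and $1.990$ for $i\ne j$. Its fourth moment is about $0.185$, so $q=4$ is admissible.

The controller of Sec. II thus has almost sure regret $\tilde O(\sqrt T)$ on this plant. It is told neither $a$ nor $\epsilon$, nor that the plant switches at all.

## VI. Conclusion and Future Directions

Under Assumptions 1 and 2, one controller learns every stabilizable MJS with hidden modes and attains its optimal average cost almost surely. When the fourth moment of the Riccati loop is stable, the regret is optimal up to logarithmic factors on each system. For heavier tails we proved that the exponent is sharp on a family of systems, but not on each one.

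The proofs use Gaussian noise, positive transition probabilities and exact observation of the continuous state. Relaxing these hypotheses, bounding the initial transient, and finding a computationally efficient controller are left open.

## Appendix A: Proof of Proposition 1

If (3) has a positive definite solution, then $J^*<\infty$ by Lemma 1(a), which does not use Assumption 3.

Conversely, suppose some controller has finite average cost. Put $\Pi_i^{(0)}=0$, and define $\Pi^{(r+1)}$ by substituting $\Pi^{(r)}$ into the right side of (3). This sequence is nondecreasing. For $t\ge1$,
$$\mathbb E\Big[c_t+\|x_{t+1}\|^2_{\Pi^{(r)}_{s_t}}\Big]\ge\mathbb E\|x_t\|^2_{\Pi^{(r+1)}_{s_{t-1}}}+p\sum_j\operatorname{Tr}\big(\Pi_j^{(r)}\Sigma_j\big).$$
Take $r=T-t$ and sum over $1\le t\le T$:
$$\mathbb E\sum_{t=1}^Tc_t\ge p\sum_{r<T}\sum_j\operatorname{Tr}\big(\Pi_j^{(r)}\Sigma_j\big).$$
The left side is $O(T)$ and $\Sigma_j\succ0$, so the monotone sequence $\Pi^{(r)}$ is bounded. Its limit solves (3) and satisfies $\Pi_i\succeq Q$. ∎

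## Appendix B: Proof of Proposition 2

Let $\omega_L(q)=\max_i\mathbb E[\|\Psi_L\|^q\mid s_0=i]$. By the Markov property, $\omega_{L+L'}(q)\le\omega_L(q)\,\omega_{L'}(q)$. Equation (3) gives
$$\sum_jP_{ij}F_{ij}^\top\Pi_jF_{ij}\preceq\Pi_i-Q,$$
so $\omega_L(2)\to0$. Choose $L$ with $\omega_L(2)<1$. By continuity, $\omega_L(q)<1$ for some $q\in(2,4]$. By submultiplicativity, this $q$ is admissible.

The $L$-th power of the block matrix has $(j,i)$ block $\mathbb E[\Psi_L^{\otimes4}\mathbf 1\{s_L=j\}\mid s_0=i]$. The entries of these blocks are bounded by $\omega_L(4)$. After summing over $j$, they include the fourth moments of all entries of $\Psi_L$. So the powers tend to zero if and only if $\omega_L(4)\to0$. ∎
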